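\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\startpara}[1]{\vskip6pt\noindent{\bf #1.}}

\begin{document}
\title{A Short Proof of the Risk Bound\\ for Uncertain Parametric Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, elementary proof of the main theorem of Schnitzer, Abate and Parker, which certifies a policy on unseen environments from $N$ sampled environments, each known only through an interval model that may be wrong with probability $\gamma$. The original proof goes through scenario optimisation with discarded constraints. Ours uses one quantile, independence and the binomial theorem. It also gives a stronger result: at confidence $1-\eta$, the risk is at most $\gamma+1-\eta^{1/N}$. This bound has no tuning parameter and is optimal under the hypotheses of the theorem. The same argument gives optimal bounds when samples are discarded. These recover the published discarding bound in its practically relevant range, and show that it can fail outside that range.
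\end{abstract}

\section{Introduction}

A policy for an autonomous system is tested in a limited number of environments and then deployed in others. A delivery robot, for instance, may be tried on a few hundred floors before it is sent to a new building. A safety certificate for the robot must allow for two kinds of error: the trials may have missed the slippery floors, and the performance measured on any one floor may be too optimistic.

Schnitzer, Abate and Parker~\cite{SAP25} formalise this situation with \emph{uncertain parametric Markov decision processes}. For each of $N$ sampled environments they learn an interval model, which gives a lower bound on the policy's performance that is correct with probability at least $1-\gamma$. Their main theorem bounds the \emph{risk} that the performance in a new environment falls below the least of these $N$ numbers. Its proof encodes the performances as constraints of a scenario program and passes to a subset of $K$ correct bounds. Four lemmas compare the resulting programs, after which the sampling-and-discarding theorem of Campi and Garatti~\cite{CG11} and a union bound are applied. The risk bound is the root of an equation, to be optimised over $K$.

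In this paper, we combine the two kinds of error \emph{within a single sample}. Let $q$ be the $\varepsilon$-quantile of the true performance. The risk can exceed $\varepsilon$ only if every learned bound lies above $q$. A given bound lies above $q$ only if the true performance does or the bound is wrong, which has probability at most $1-\varepsilon+\gamma$. So the certificate fails with probability at most $(1-\varepsilon+\gamma)^N$. Expanding this power gives the theorem of~\cite{SAP25} for every $K$.

Our contributions are: (1) a proof of~\cite[Theorem~1]{SAP25}, at full strength, that uses no result from scenario optimisation; (2) an optimal risk bound in closed form, obtained on the way; (3) optimal bounds for discarded samples, which determine when the extension in~\cite[Theorem~2]{SAP25} is valid.

\subsection{Related Work}

When performances are observed exactly, the problem is that of distribution-free tolerance limits. It was solved by Wilks~\cite{Wilks41} and, for distributions with atoms, by Scheff\'e and Tukey~\cite{ST45}. The device of counting the samples below a quantile is classical. It reappears in randomised robustness analysis~\cite{TBD97} and in conformal prediction~\cite{Vovk12}. Chen and Zhou~\cite[Theorem~3]{CZ08} obtain the failure probability $(1-\rho\varepsilon)^N$ when only samples in a set of measure $\rho$ can be used, and our second bound in Theorem~\ref{thm:discard} has the same form. What we add is the application of this device to fallible lower bounds, and the comparison that recovers the results of~\cite{SAP25}.

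The scenario approach~\cite{CG08,CG11} gives such guarantees for convex programs in any dimension. The only earlier proof of~\cite[Theorem~1]{SAP25} that we know of is the original one, which builds on that theory. More recently, Schnitzer, Jackermeier, Abate and Parker~\cite{SJAP26} have studied the same two kinds of error in multi-task reinforcement learning. There, the user fixes the performance threshold and the risk bound depends on the data. Here, as in~\cite{SAP25}, the risk bound is fixed and the threshold depends on the data. We make no claim about the bound of~\cite{SJAP26}.

\section{Preliminaries}

We adopt the setting of~\cite{SAP25} and assume that all quantities are measurable.

\begin{definition}[Uncertain Parametric MDP]
An \emph{uncertain parametric MDP} (upMDP) consists of Markov decision processes $\M[\theta]$, $\theta\in\Theta$, on common state and action spaces, and a probability measure $\PP$ on $\Theta$.
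\end{definition}

An \emph{evaluation function} assigns a real number $J(\pi,\M)$ to a policy $\pi$ and an MDP $\M$. Larger values are better; for minimisation, replace $J$ by $-J$. We write $J(\pi,\theta)=J(\pi,\M[\theta])$. The policy is arbitrary but fixed. If it was learned from independent training data, we condition on those data.

\begin{definition}[Violation Risk]
The \emph{violation risk} of a threshold $t$ is $r(\pi,t)=\PP\{\theta : J(\pi,\theta)<t\}$.
\end{definition}

\begin{definition}[Interval MDP]
An \emph{interval MDP} (IMDP) $\M^I$ specifies an interval for each transition probability. We write $\M\in\M^I$ if all transition probabilities of $\M$ lie in their intervals, and set $J(\pi,\M^I)=\inf_{\M\in\M^I}J(\pi,\M)$.
\end{definition}

We denote the binomial distribution function by
\[
F(k;n,p)=\sum_{i=0}^{k}\binom ni p^i(1-p)^{n-i}.
\]
This is the probability that at most $k$ of $n$ independent uniform points of $[0,1]$ fall in $[0,p]$. Hence $F$ is non-increasing in $p$. Likewise, if $n$ independent events each have probability at least $p$, then the probability that at most $k$ of them occur is at most $F(k;n,p)$.

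\section{Certifying Policies in upMDPs}

The data are $N$ independent pairs $(\theta_i,\M^\gamma[\theta_i])$, where $\theta_i\sim\PP$ and $\M^\gamma[\theta_i]$ is an IMDP learned for $\M[\theta_i]$. We write $\Pr$ for probability over the data. For some $\gamma\in(0,1)$, we assume that
\begin{equation}\label{eq:cover}
\Pr\{\M[\theta_i]\in\M^\gamma[\theta_i]\}\ge 1-\gamma\qquad(1\le i\le N).
\end{equation}
Let $J_i=J(\pi,\theta_i)$ be the hidden performances and $L_i=J(\pi,\M^\gamma[\theta_i])$ the observed bounds. Inclusion implies $L_i\le J_i$, so $\Pr\{L_i>J_i\}\le\gamma$.

\begin{problem}
Given $\eta>0$ and the threshold $\tilde J=\min_i L_i$, find $\varepsilon$, depending only on $N$, $\gamma$ and $\eta$, for which $\Pr\{r(\pi,\tilde J)\le\varepsilon\}\ge1-\eta$.
\end{problem}

Section~\ref{sec:main} contains the main theorem and its complete proof. Section~\ref{sec:discard} treats discarded samples, and Section~\ref{sec:ext} discusses the hypotheses.

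\subsection{Bounding the Violation Risk}\label{sec:main}

Part (b) below is~\cite[Theorem~1]{SAP25}. Part (a) is the stronger bound from which it follows.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:cover} and let $\varepsilon\in[0,1]$.
\begin{enumerate}
\item[(a)] We have $\Pr\{r(\pi,\tilde J)>\varepsilon\}\le(1-\varepsilon+\gamma)^N$.
\item[(b)] If $\eta>0$ and, for some integer $0\le K\le N$,
\begin{equation}\label{eq:sap}
\sum_{i=K}^N\binom Ni(1-\gamma)^i\gamma^{N-i}-(1-\eta)=\sum_{i=0}^{N-K}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i},
\end{equation}
then $\Pr\{r(\pi,\tilde J)\le\varepsilon\}\ge1-\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The cases $\varepsilon=0$ and $\varepsilon=1$ are trivial. Otherwise, by right-continuity, there is a least $q$ with $\PP\{J(\pi,\theta)\le q\}\ge\varepsilon$. By minimality,
\[
r(\pi,q)=\sup_{t<q}\PP\{J(\pi,\theta)\le t\}\le\varepsilon .
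\]
Since $r(\pi,\cdot)$ is non-decreasing, $r(\pi,\tilde J)>\varepsilon$ forces $L_i>q$ for every $i$. These $N$ events are independent, and
\[
\Pr\{L_i>q\}\le\Pr\{J_i>q\}+\Pr\{L_i>J_i\}\le 1-\varepsilon+\gamma .
\]

(b) Replacing $i$ by $N-i$ in the first sum turns~\eqref{eq:sap} into
\begin{equation}\label{eq:eta}
\eta=F(N-K;N,\varepsilon)+1-F(N-K;N,\gamma).
\end{equation}
If $\varepsilon\le\gamma$, then $\eta\ge1$ and there is nothing to prove. If $\varepsilon>\gamma$, then
\begin{align*}
(1-\varepsilon+\gamma)^N&=\sum_{i=0}^N\binom Ni\gamma^i(1-\varepsilon)^{N-i}\\
&\le\sum_{i\le N-K}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}
+\sum_{i>N-K}\binom Ni\gamma^i(1-\gamma)^{N-i}=\eta,
\end{align*}
and (a) gives the claim.\qed
\end{proof}

For $0<\eta<1$, part (a) certifies the risk bound
\begin{equation}\label{eq:closed}
\varepsilon^*=\min\{1,\ \gamma+1-\eta^{1/N}\}
\end{equation}
with confidence $1-\eta$. This is Wilks' bound for exact observations, plus $\gamma$. The proof of (b) shows that $\varepsilon^*$ is at most every solution of~\eqref{eq:sap}, so neither a search over $K$ nor root-finding is needed. By Theorem~\ref{thm:discard} below, no smaller bound is valid under~\eqref{eq:cover} alone.

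\subsection{Discarding Samples}\label{sec:discard}

A higher threshold can be certified, at a higher risk, by ignoring the lowest bounds.

\begin{definition}[Order Statistic]
For $0\le k<N$, let $\tilde J_{(k)}$ be the least value left after the $k$ smallest of $L_1,\dots,L_N$ are removed. Thus $\tilde J_{(0)}=\tilde J$.
\end{definition}

It now matters whether inclusion is likely on average over $\theta_i$, as in~\eqref{eq:cover}, or in each environment separately:
\begin{equation}\label{eq:cond}
\Pr\{\M[\theta_i]\in\M^\gamma[\theta_i]\mid\theta_i\}\ge1-\gamma\quad\text{almost surely}\qquad(1\le i\le N).
\end{equation}
Any learner whose confidence guarantee holds for every fixed MDP satisfies~\eqref{eq:cond}. This is the kind of guarantee that~\cite{SAP25} states for its learner.

\begin{theorem}\label{thm:discard}
Let $0\le k<N$ and $0<\varepsilon<1$. Then
\[
\Pr\{r(\pi,\tilde J_{(k)})>\varepsilon\}\le F(k;N,p),\qquad
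p=\begin{cases}\max\{\varepsilon-\gamma,0\}&\text{under~\eqref{eq:cover},}\\
(1-\gamma)\varepsilon&\text{under~\eqref{eq:cond}.}\end{cases}
\]
In each case, equality holds for some upMDP and some IMDPs satisfying the hypothesis.
\end{theorem}

\begin{proof}
With $q$ as before, $r(\pi,\tilde J_{(k)})>\varepsilon$ implies that at most $k$ of the independent events $\{L_i\le q\}$ occur. Each has probability at least $\Pr\{J_i\le q,\ L_i\le J_i\}$. This is at least $\varepsilon-\gamma$ under~\eqref{eq:cover}. Under~\eqref{eq:cond} it is at least $(1-\gamma)\varepsilon$, by conditioning on $\theta_i$. Appendix~\ref{app:sharp} gives the examples with equality.\qed
\end{proof}

The discarding theorem of Schnitzer et al.~\cite[Theorem~2]{SAP25} asserts that $r(\pi,\tilde J_{(k)})\le\varepsilon$ with confidence $1-\eta$ whenever, for some $K\le N-k$,
\begin{equation}\label{eq:sapdiscard}
\sum_{i=K}^{N-k}\binom{N-k}{i}(1-\gamma)^i\gamma^{N-k-i}-(1-\eta)=F(N-K;N,\varepsilon).
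\end{equation}
The case $K=0$ is vacuous, since then $\eta=1$. The remaining cases cannot all be proved, because some are false. As Theorem~\ref{thm:discard} is exact, it decides which ones hold.

\begin{corollary}\label{cor:range}
Fix $0\le k<N$ and $1\le K\le N-k$, and assume~\eqref{eq:cond}.
\begin{enumerate}
\item[(a)] If $K>k$, every solution $\varepsilon\in[0,1]$ of~\eqref{eq:sapdiscard} satisfies $\Pr\{r(\pi,\tilde J_{(k)})\le\varepsilon\}\ge1-\eta$.
\item[(b)] If $K\le k$, this conclusion fails for some $\gamma$, $\eta$, upMDP and IMDPs.
\item[(c)] If~\eqref{eq:sapdiscard} holds with $\eta<1/2$ and $\varepsilon\le1/2$, then $K>k$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:range}, where we also show that~\eqref{eq:cond} cannot be weakened to~\eqref{eq:cover} in (a). By (c), the restriction on $K$ affects none of the risk bounds reported in the experiments of~\cite{SAP25}. The failures arise because the original derivation treats the set of discarded indices as fixed. In fact it depends on the data, and wrong bounds, being too high, may be the ones that are kept.

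\subsection{Hypotheses and Extensions}\label{sec:ext}

\startpara{Other Estimators}
The IMDPs enter the upper bounds only through the events $\{L_i\le J_i\}$. Any other lower confidence bounds can take their place, for example those from statistical model checking. Atoms and ties need no separate treatment, and the learner may differ from one sample to the next.

\startpara{Weaker Independence}
Theorem~\ref{thm:main}(b) remains true if we assume only that the $\theta_i$ are independent and, separately, that the inclusion events are independent. The original proof uses both facts. Indeed, let $0<\varepsilon<1$. By~\eqref{eq:eta} and a union bound as in~\cite{SAP25}, with probability at least $1-\eta$ more than $N-K$ indices have $J_i\le q$, while inclusion fails for at most $N-K$ indices. Some index then has $L_i\le J_i\le q$, and so $r(\pi,\tilde J)\le\varepsilon$.

\section{Numerical Evaluation}

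Table~\ref{tab:bounds} compares the bounds for the two sample sizes used in~\cite{SAP25}. The threshold $\tilde J$ and the hypotheses are the same in every column. The closed form is about $30\%$ below the best solution of~\eqref{eq:sap}, which in both rows is attained at $K=N-1$.

\begin{table}[ht]
\centering
\caption{Risk bounds (rounded) for $\gamma=10^{-4}$, $\eta=10^{-2}$ and no discarded samples.}
\label{tab:bounds}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{cccc}
\toprule
$N$ & Reported in~\cite{SAP25} & Equation~\eqref{eq:sap}, best $K$ & Equation~\eqref{eq:closed}\\
\midrule
150 & 0.055 & 0.0435 & 0.0303\\
300 & 0.027 & 0.0221 & 0.0153\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The risk bound of Schnitzer, Abate and Parker follows from one observation: each learned bound exceeds the $\varepsilon$-quantile of the true performance with probability at most $1-\varepsilon+\gamma$. The resulting bounds are optimal under the stated hypotheses. To improve them for these thresholds, one must know more about the environment or the learner than the confidence level.

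\appendix
\section{Remaining Derivations and Proofs}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Equality in Theorem~\ref{thm:discard}}\label{app:sharp}

Let $\theta$ be uniform on $(0,1)$. The MDP $\M[\theta]$ has a single action, which leads from the initial state to an absorbing goal with probability $\theta$ and to an absorbing trap otherwise. Let $J$ be the probability of reaching the goal. Then $J(\pi,\theta)=\theta$, and $r(\pi,t)=t$ for $t\in[0,1]$.

Let $\M^\gamma[\theta_i]$ consist of the single MDP $\M[\theta_i]$, except on an event $E_i$, where it consists of the single MDP $\M[(1+\varepsilon)/2]$. Then $L_i\le\varepsilon$ exactly when $\theta_i\le\varepsilon$ and $E_i$ does not occur. We use two choices of $E_i$.
\begin{enumerate}
\item If $E_i=\{\theta_i\le\gamma\}$, then~\eqref{eq:cover} holds and $\Pr\{L_i\le\varepsilon\}=\max\{\varepsilon-\gamma,0\}$.
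\item If the $E_i$ have probability $\gamma$ and are independent of each other and of the parameters, then~\eqref{eq:cond} holds and $\Pr\{L_i\le\varepsilon\}=(1-\gamma)\varepsilon$.
\end{enumerate}
In both examples, $r(\pi,\tilde J_{(k)})>\varepsilon$ exactly when at most $k$ of the $L_i$ are at most $\varepsilon$. This has probability $F(k;N,p)$.\qed

\subsection{Derivation of Corollary~\ref{cor:range}}\label{app:range}

\begin{proof}
Put $\delta=1-\gamma$. Equation~\eqref{eq:sapdiscard} says that
\begin{equation}\label{eq:etadiscard}
\eta=F(N-K;N,\varepsilon)+F(K-1;N-k,\delta).
\end{equation}

(a) The case $\varepsilon=1$ is trivial and $\varepsilon=0$ gives $\eta\ge1$, so let $0<\varepsilon<1$. Select each of $N$ items with probability $\varepsilon$, then keep each selected item with probability $\delta$, all independently. The number kept is binomial with parameters $N$ and $\delta\varepsilon$. If at most $k$ are kept, then either at most $N-K$ were selected, or at most $k$ of the first $N-K+1$ selected items were kept. Hence
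\[
F(k;N,\delta\varepsilon)\le F(N-K;N,\varepsilon)+F(k;N-K+1,\delta).
\]
Let $m=N-K-k+1$. The last term is the probability of at least $m$ failures in $N-K+1$ trials with failure probability $\gamma$. The last term of~\eqref{eq:etadiscard} is the probability of at least $m$ failures in $N-k$ such trials. Since $K>k$, we have $N-K+1\le N-k$. Thus $F(k;N,\delta\varepsilon)\le\eta$, and Theorem~\ref{thm:discard} applies.

(b) In the second example of Appendix~\ref{app:sharp}, a union bound gives
\[
\Pr\{r(\pi,\tilde J_{(k)})\le\varepsilon\}=1-F(k;N,\delta\varepsilon)\le\binom N{k+1}\delta^{k+1}.
\]
Define $\eta$ by~\eqref{eq:etadiscard}. The first $K$ of $N-k$ trials all succeed with probability $\delta^K$, so
\[
1-\eta\ge\delta^K-F(N-K;N,\varepsilon).
\]
As $K\le k$, we can fix $\delta>0$ with $\binom N{k+1}\delta^{k+1}<\delta^K$. As $K\ge1$, the term $F(N-K;N,\varepsilon)$ tends to $0$ when $\varepsilon\to1$. For $\varepsilon$ close to $1$, the asserted confidence therefore exceeds the true one.

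(c) If $K\le k$, then $K\le N-k$ gives $N-K\ge N/2$. For $\varepsilon\le1/2$, it follows from~\eqref{eq:etadiscard} and symmetry that $\eta\ge F(N-K;N,1/2)\ge1/2$.\qed
\end{proof}

\startpara{A Small Counterexample}
Take $N=2$, $k=K=1$, $\gamma=10^{-4}$ and $\eta=10^{-2}$. Equation~\eqref{eq:sapdiscard} gives $\varepsilon^2=0.9901$. In the second example of Appendix~\ref{app:sharp}, the certificate holds with probability $(1-\gamma)^2\varepsilon^2=0.98990\ldots<1-\eta$.

\startpara{The Need for Conditional Inclusion}
Take $N=4n$, $k=n$, $K=2n$, $\gamma=0.3$ and $\varepsilon=0.52$. By~\eqref{eq:etadiscard} and the law of large numbers,
\[
\eta=F(2n;4n,0.52)+F(2n-1;3n,0.7)\longrightarrow0\qquad(n\to\infty).
\]
The first example of Appendix~\ref{app:sharp} satisfies~\eqref{eq:cover}, yet its certificate fails with probability $F(n;4n,0.22)\to1$. So Corollary~\ref{cor:range}(a) is false under~\eqref{eq:cover} alone.

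\end{document}
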